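\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[page]{appendix}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\MEC}{\mathit{MEC}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\cov}{\mathit{cov}}

\title{Approximability of Budgeted Experiment Design\\ for Causal Structure Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data leave some edges of a causal DAG unoriented, and interventions are needed to orient them. We study the non-adaptive choice of $k$ single-variable interventions that orient as many edges as possible, either on average over the Markov equivalence class or in the worst case. Ghassami, Salehkaleybar and Kiyavash gave a greedy $(1-1/e)$-approximation for the average gain and solved the worst-case problem on trees. First, we consider structures with cliques of bounded size, which include trees and graphs of bounded degree. For these, we raise the ratio for the average gain to $1-\epsilon$ and optimize the worst-case gain exactly, both in deterministic polynomial time. We then give a polynomial-time constant-factor approximation for the worst-case gain on arbitrary structures, and an exact polynomial-time algorithm for $k=1$. Finally, we prove that on arbitrary structures it is NP-hard to approximate either objective within $1-1/e+\epsilon$. Hence, $1-1/e$ is the exact approximation threshold of the average gain.
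\end{abstract}

\noindent\textit{Keywords:} Causal Structure Learning, Intervention Design, Chordal Graphs, Approximation Algorithms, Hardness of Approximation.

\section{Introduction}
\label{sec:intro}

A causal Bayesian network describes a system by a directed acyclic graph (DAG) whose edges lead from direct causes to their effects. Conditional independencies reveal only the Markov equivalence class of this DAG. An intervention on a variable reveals more: it orients the edges at that variable, and these orientations may force many others. When interventions are expensive and have to run in parallel, the experimenter must select a few targets before seeing any outcome.

\citet{gsk19}, extending \citet{gskb18}, formalized this task. For a budget of $k$ targets, the \emph{gain} is the number of newly oriented edges, and one maximizes either its average or its minimum over the equivalence class. Their main result is that the average gain is submodular, so a greedy algorithm attains the ratio $1-1/e$, up to an arbitrarily small sampling error. They optimized the worst-case gain on trees, and left the worst-case gain on general structures and the exact optimization of the average gain as open problems. This raises two questions:
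\begin{enumerate}
\item When can the ratio $1-1/e$ for the average gain be improved?
\item Does the worst-case gain, which is not submodular, admit a constant-factor guarantee on all structures?
\end{enumerate}
Our contributions are the following.
\begin{itemize}
\item For every fixed bound on the clique size, we give a deterministic fully polynomial approximation scheme for the average gain and an exact polynomial-time algorithm for the worst-case gain (Theorems \ref{thm:exact} and \ref{thm:fptas}). This covers trees and graphs of bounded degree, the two classes on which the guarantees of \citet{gsk19} come with polynomial running time.
\item For arbitrary structures, we approximate the worst-case gain within the factor $(1-1/e)/12>1/19$ in deterministic polynomial time (Theorem \ref{thm:worst}). For $k=1$ we find an optimal target in polynomial time (Proposition \ref{prop:single}). Earlier exact methods for $k=1$ are exponential in the clique size.
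\item We prove that no fixed ratio above $1-1/e$ is attainable for either objective on arbitrary structures unless $\mathrm{P}=\mathrm{NP}$ (Theorems \ref{thm:avghard} and \ref{thm:worsthard}). Thus a restriction on the structure is necessary for any such improvement of the greedy ratio.
\end{itemize}
These results determine the approximation threshold of the average gain. For the worst-case gain they place it between $1/19$ and $1-1/e$, and we do not close this gap.

Section \ref{sec:rel} discusses earlier work. Sections \ref{sec:prelim} and \ref{sec:desc} fix the notation and the problems. Section \ref{sec:bounded} treats structures with bounded cliques, Section \ref{sec:general} treats general structures, and Section \ref{sec:hard} contains the hardness results. Section \ref{sec:conc} concludes. The proofs are collected in the appendices.

\section{Related Works}
\label{sec:rel}

The greedy guarantee for the average gain appears in \citet{gskb18} and in \citet[Theorems 2 and 5]{gsk19}. It combines submodularity with the theorem of \citet{nwf78}, and it needs uniform samples from the equivalence class. The sampler in \citet{gsk19} takes time $\mathcal{O}(p^{\Delta+2})$ on $p$ vertices of maximum degree $\Delta$. \citet{wbl23} gave a polynomial-time sampler, which makes the ratio $1-1/e-\epsilon$ attainable in randomized polynomial time on all graphs. To our knowledge, this is the best previous guarantee. On a tree, the average gain leads to minimizing a sum of squared component sizes, which is the critical node problem of \citet{dgl11}. \citet{sku21} extended the submodular approach to interventions on several variables at once.

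For the worst-case gain, \citet{hb14} found the best single target by enumerating its possible parent sets. \citet{ask20} and \citet{wbl23} accelerated the enumeration, but the number of parent sets is exponential in the clique size. \citet{sst22} compute a lower bound on the gain of a single target instead. \citet{ask20} also gave an exact dynamic program for larger budgets, without a polynomial time bound on general graphs. We know of no earlier polynomial-time constant-factor approximation on general graphs.

Other works minimize the cost of orienting all edges, or a prescribed set of edges. \citet{lkdv18} proved a problem of this kind NP-hard. As \citet{sku21} point out, that result does not directly give hardness for the budgeted objective. \citet{cs23} described, for a known DAG, the targets that orient a given edge. We need the complementary description, in which the target is fixed and the DAG varies.

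Section \ref{sec:bounded} uses established tools: tree automata \citep{cou90,als91} and the trimming of dynamic programs \citep{ik75}. Rounding on graphs of bounded width was developed by \citet{lam14}, and for logical queries by \citet{dgh23}. The main new arguments of this paper are in Sections \ref{sec:general} and \ref{sec:hard}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Graphical Notation and Terminology}

Let $H=(V,E)$ be an undirected chordal graph. We write $N(u)$ for the set of neighbors of $u$, $N[u]=N(u)\cup\{u\}$, and $H[C]$ for the subgraph induced on $C$. An edge is identified with its set of endpoints, and $E(C)$ is the set of edges inside $C$. The empty set counts as a clique. In an orientation, an edge \emph{enters} $C$ if its head is in $C$ and its tail is not. A \emph{root} is a vertex without parents, and a \emph{v-structure} is an induced subgraph $a\to c\leftarrow b$.

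Let $\MEC(H)$ be the set of acyclic orientations of $H$ without v-structures. We use three standard facts.
\begin{itemize}
\item[(F1)] An orientation of $H$ is in $\MEC(H)$ if and only if it has no directed triangle and every parent set $\Pa(u)$ is a clique \citep[see the last appendix of][]{gsk19}.
\item[(F2)] Every ordering of a clique is the beginning of a topological order of some member of $\MEC(H)$. This follows from maximum cardinality search \citep{ty84}. In particular, every edge takes both directions in $\MEC(H)$.
\item[(F3)] In a member of $\MEC(H)$, once an edge of an induced path points forward, all later edges do. Consequently, if $H$ is connected, each member has exactly one root.
\end{itemize}

\subsection{Interventional Structure Learning}

The undirected edges of an essential graph form a chordal graph $H$. The DAGs of the equivalence class are obtained by orienting these edges according to the members of $\MEC(H)$ \citep{amp97}. Conversely, every chordal graph is an essential graph, by (F2). We therefore work with $H$ throughout.

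For a target set $\I\subseteq V$ and $G\in\MEC(H)$, let $[G]_\I$ be the set of members of $\MEC(H)$ that agree with $G$ on all edges incident with $\I$. This is the interventional equivalence class of $G$, given observational data and one intervention on each vertex of $\I$ \citep[Theorem 10]{hb12}. Let $R(\I,G)$ be the set of edges that have the same direction throughout $[G]_\I$. It grows with $\I$. The following is due to \citet[Propositions 15 and 16, Algorithm 1]{hb12}.
\begin{itemize}
\item[(F4)] The set $R(\I,G)$ is computable in polynomial time. The components of $H-R(\I,G)$ are induced subgraphs of $H$. The class $[G]_\I$ consists of the orientations obtained from $G$ by replacing $G[C]$, independently for each such component $C$, with any member of $\MEC(H[C])$.
\end{itemize}
We also need two elementary observations.

\begin{lemma}
\label{lem:tools}
Let $G\in\MEC(H)$.
\begin{itemize}
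\item[(a)] Suppose that each vertex outside $C$ is a parent of all vertices of $C$ or of none. Then replacing $G[C]$ with any member of $\MEC(H[C])$ gives a member of $\MEC(H)$. If also $C\cap\I=\emptyset$, then $E(C)\cap R(\I,G)=\emptyset$.
\item[(b)] Suppose that $H$ is connected, the root of $G$ lies in a component $B$ of $H-Q$, and every vertex of $Q$ has a neighbor in $B$. Then no edge enters $B\cup Q$.
\end{itemize}
\end{lemma}

\section{Problem Description}
\label{sec:desc}

We adopt the model of \citet{gsk19}: there are no latent confounders, the distributions are Markov and faithful, and the essential graph is known. The input is a chordal graph $H$ on $p$ vertices, not necessarily connected, and a budget $1\le k\le p$. The gain of $\I$ on $G$ is $D(\I,G)=|R(\I,G)|$. The \emph{average gain} and the \emph{worst-case gain} are
\[
\D(\I)=\frac{1}{|\MEC(H)|}\sum_{G\in\MEC(H)}D(\I,G),
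\qquad
\W(\I)=\min_{G\in\MEC(H)}D(\I,G).
\]
Each is to be maximized subject to $|\I|=k$. An $\alpha$-approximation algorithm returns a feasible set whose value is at least $\alpha$ times the optimum.

\section{Experiment Design for Structures with Bounded Cliques}
\label{sec:bounded}

In this section, the cliques of $H$ have at most $\omega$ vertices, for a constant $\omega$. Since $H$ is chordal, its treewidth is less than $\omega$. We process a tree representation of $H$ from the leaves upward and summarize each partial target set by a vector of bounded dimension, its \emph{signature}. Partial target sets with the same size and signature are interchangeable.

\subsection{Optimizing the Worst-Case Gain}

Here the signature records the least number of oriented edges under each boundary condition. Its finite entries are at most $|E|$, so only polynomially many signatures occur.

\begin{theorem}
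\label{thm:exact}
For every fixed $\omega$, a target set of size $k$ maximizing $\W$ can be found in deterministic time polynomial in $p$.
\end{theorem}

\subsection{Optimizing the Average Gain}

Here the entries of the signature count partial orientations and can be exponentially large. They are combined only by addition and multiplication, so it suffices to know them up to a small relative error.

\begin{theorem}
\label{thm:fptas}
For every fixed $\omega$, there is a deterministic $(1-\epsilon)$-approximation algorithm for $\D$ whose running time is polynomial in $p$ and $1/\epsilon$.
\end{theorem}

The budget is part of the input in both theorems. The degrees of the polynomials depend on $\omega$, and we have not tried to make them small.

\section{Experiment Design for General Structures}
\label{sec:general}

We now maximize $\W$ on an arbitrary chordal graph. It is convenient to view $G$ as chosen by an adversary who knows $\I$. The first step shows that the adversary gains nothing from being allowed to answer each intervention with a different DAG.

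\begin{lemma}
\label{lem:decouple}
Let $G,G'\in\MEC(H)$, $\I\subseteq V$ and $w\in V$. Let $C$ be the component of $H-R(\I,G)$ containing $w$, and obtain $G''$ from $G$ by replacing $G[C]$ with $G'[C]$. Then
\[
R(\I\cup\{w\},G'')\subseteq R(\I,G)\cup R(\{w\},G').
\]
Consequently, $\W(\I)\le\big|\bigcup_{w\in\I}R(\{w\},G_w)\big|$ for arbitrary $G_w\in\MEC(H)$, $w\in\I$.
\end{lemma}

The case $G'=G$ gives Lemma 7 of \citet{gsk19}, on which submodularity of $\D$ rests.

\subsection{The Outcome of a Single Intervention}

For a chordal graph $J$ and a clique $K$ of $J$, consider the members of $\MEC(J)$ in which no edge enters $K$. Let $\rho(J,K)$ be the set of edges outside $E(K)$ that have the same direction in all of them. By Lemma \ref{lem:tools}(a), the order inside $K$ can be changed freely. Hence $\rho(J,K)=R(K,G)\setminus E(K)$ for any such member $G$, and this set is computable in polynomial time.

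Fix a target $w$ and write $N=N(w)$. For a component $B$ of $H-N[w]$, let $S_B\subseteq N$ be the set of its outside neighbors, and let $H_B=H[B\cup S_B]$. The set $S_B$ is a clique: two nonadjacent vertices in it, a shortest path between them through $B$, and $w$ would form a chordless cycle. For each edge $f$ not incident with $w$, define
\begin{align*}
\In(f)&=\begin{cases}S_B&\text{if } f\in\rho(H_B,S_B)\text{ for a component }B,\\ \emptyset&\text{otherwise,}\end{cases}\\
\Out(f)&=\begin{cases}\{x\in N\setminus f: f\in\rho(H[N],\{x\})\}&\text{if } f\subseteq N,\\ \emptyset&\text{otherwise.}\end{cases}
\end{align*}
These sets depend on $H$ and $w$, but not on the DAG.

\begin{lemma}
\label{lem:single}
Let $G\in\MEC(H)$ and let $P$ be the parent set of $w$ in $G$. An edge $f$ not incident with $w$ lies outside $R(\{w\},G)$ if and only if all of the following hold:
\begin{itemize}
\item[(C1)] $\In(f)\subseteq P$;
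\item[(C2)] $\Out(f)\cap P=\emptyset$;
\item[(C3)] if $f\subseteq N$, then $P$ contains both endpoints of $f$ or neither.
\end{itemize}
\end{lemma}

Lemma \ref{lem:single} refines the decomposition of \citet[Theorem 1]{ask20} into conditions on individual edges. It implies that the gain is a submodular function of $P$ within each maximal clique of $H[N]$, so the parent sets need not be enumerated.

\begin{proposition}
\label{prop:single}
For every chordal graph and every vertex $w$, the value $\W(\{w\})$ is computable in polynomial time. In particular, the worst-case problem with $k=1$ is solvable exactly in polynomial time.
\end{proposition}

\subsection{Optimizing the Worst-Case Gain}

For larger budgets, we collect disjoint sets of edges, each of which must contain an oriented edge.

\begin{definition}
A \emph{conflict} of $w$ is an edge set of one of the following types:
\begin{enumerate}
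\item a single edge incident with $w$;
\item two edges $f,f'$ such that $\In(f)\cup\In(f')$ is not a clique;
\item two edges $f,f'$ together with the edges of a path $(u_0,\dots,u_r)$ in $H[N]$, where $r\ge0$, $u_0\in\In(f)$ and $u_r\in\Out(f')$.
\end{enumerate}
\end{definition}

\begin{example}
Let $H$ consist of the triangles $wab$ and $wax$ and a pendant edge $ac$. For the target $w$, we have $\In(ac)=\{a\}$ and $\Out(ax)=\{b\}$. The path $(a,b)$ gives the conflict $\{ac,ab,ax\}$. Together with the three edges at $w$, this shows $\W(\{w\})\ge4$. Equality is attained when $w$ is the root.
\end{example}

Algorithm \ref{alg:pack} repeatedly selects the target for which it finds the most new conflicts.

\begin{algorithm}[t]
\caption{Greedy Conflict Packing}
\label{alg:pack}
\begin{algorithmic}
\STATE {\bf input:} Chordal graph $H$, budget $k$.
\STATE {\bf initialize:} $\I_0=\emptyset$, $F_0=\emptyset$.
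\FOR{$i=1$ to $k$}
\STATE Compute $(F^w,c^w)=\textsc{Pack}(w,F_{i-1})$ for all $w\in V\setminus\I_{i-1}$.
\STATE For a vertex $w$ maximizing $c^w$, set $\I_i=\I_{i-1}\cup\{w\}$ and $F_i=F^w$.
\ENDFOR
\STATE {\bf output:} $\hat\I=\I_k$.
\STATE \hrulefill
\STATE {\bf function} $\textsc{Pack}(w,F)$:
\STATE $c=0$
\WHILE{$w$ has a conflict disjoint from $F$}
\STATE Among these conflicts, let $\Omega$ be one of type 1 or 2 if possible, and otherwise one of type 3 with the smallest $r$.
\STATE $F=F\cup\Omega$, $c=c+1$.
\ENDWHILE
\RETURN $(F,c)$.
\end{algorithmic}
\end{algorithm}

If conflicts had bounded size, the analysis would resemble the comparison of a maximal matching with a vertex cover. A conflict of type 3, however, can use many edges while certifying only one unit of gain. We therefore measure the used edges by the potential
\[
\Psi(F)=\sum_{u\in V}\min\Big\{\deg_F(u),\ \frac{\deg_H(u)}{2}\Big\},
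\]
where $\deg_F(u)$ is the number of edges of $F$ at $u$. The potential is at least $|F|$. The inner vertices of a shortest conflict path lie in a clique, and all but three of them have already used half of their edges. A long path therefore adds only a constant to $\Psi$. The proof counts breadth-first layers, in the spirit of \citet{et75}.

\begin{lemma}
\label{lem:conflict}
Let $w\in V$ and $F\subseteq E$.
\begin{itemize}
\item[(a)] Every conflict of $w$ meets $R(\{w\},G)$, for every $G\in\MEC(H)$.
\item[(b)] If every conflict of $w$ meets $F$, then $R(\{w\},G)\subseteq F$ for some $G\in\MEC(H)$.
\item[(c)] If \textsc{Pack} selects $\Omega$ when its current set is $F$, then $\Psi(F\cup\Omega)\le\Psi(F)+12$.
\end{itemize}
\end{lemma}

\begin{theorem}
\label{thm:worst}
For every chordal graph and every budget, Algorithm \ref{alg:pack} runs in polynomial time and returns a set $\hat\I$ of size $k$ with
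\[
\W(\hat\I)\ \ge\ \frac{1-1/e}{12}\,\max_{|\I|=k}\W(\I).
\]
\end{theorem}

\section{Optimality of the Greedy Ratio}
\label{sec:hard}

We reduce from maximum coverage. An instance consists of a set $A$ of size $n$, nonempty subsets $S_1,\dots,S_m$ of $A$, and a budget $1\le k\le n$. The task is to choose $\I\subseteq A$ with $|\I|\le k$ maximizing $\cov(\I)=|\{j:\I\cap S_j\ne\emptyset\}|$. \citet{fei98} proved that approximating this problem within $1-1/e+\epsilon$ is NP-hard for every fixed $\epsilon>0$.

\begin{theorem}
\label{thm:avghard}
For every fixed $\epsilon>0$, there is no polynomial-time $(1-1/e+\epsilon)$-approximation algorithm for $\D$ unless $\mathrm{P}=\mathrm{NP}$, even for connected $H$.
\end{theorem}

The difficulty is that a reduction can choose neither edge weights nor a distribution on DAGs, and cannot forbid any target. We make $A$ a clique and attach to each $S_j$ a long chain of blocks. If the root lies beyond the far end of chain $j$, any target in $S_j$ orients almost all edges of that chain. In each other chain, a target has a substantial effect only on the block containing it. A tail of small gadgets at the end of each chain draws the root of a uniformly random DAG into a uniformly random tail. The average gain is then almost proportional to $\cov$.

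A simpler construction handles the worst-case gain.

\begin{theorem}
\label{thm:worsthard}
For every fixed $\epsilon>0$, there is no polynomial-time $(1-1/e+\epsilon)$-approximation algorithm for $\W$ unless $\mathrm{P}=\mathrm{NP}$, even if $V$ is the union of a clique and an independent set.
\end{theorem}

The same reductions exclude randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Conclusion}
\label{sec:conc}

We studied how well a fixed number of non-adaptive interventions can be chosen in polynomial time. For the average gain, the greedy ratio $1-1/e$ improves to $1-\epsilon$ when cliques have bounded size, and it is optimal on general structures. The worst-case gain can be optimized exactly when cliques have bounded size or $k=1$, and within a constant factor in general. The results are theoretical, and we have not evaluated the algorithms empirically.

The main open question is whether the ratio $1-1/e$ is attainable for the worst-case gain. It would also be useful to have an approximation scheme for the average gain in which the exponent of $p$ does not depend on the clique size.

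\newpage
\begin{appendices}

\section{Proof of Lemma \ref{lem:tools}}

(a) We may assume $C\ne\emptyset$. The outside parents of $C$ are parents of a common vertex, so they form a clique, and this clique is completely joined to $C$. After the replacement, the parent sets of vertices in $C$ are therefore still cliques. The other parent sets do not change. In a triangle with exactly two vertices in $C$, the third vertex is a parent of both or a child of both, so no directed triangle is created. Now apply (F1). If $C\cap\I=\emptyset$, every replacement lies in $[G]_\I$, and by (F2) each edge inside $C$ takes both directions.

(b) For $q\in Q$, a shortest path from the root to $q$ in $H[B\cup\{q\}]$ is induced, and hence is directed toward $q$ by (F3). Thus $q$ has a parent in $B$. A vertex outside $B\cup Q$ has no neighbor in $B$, so it is neither a parent of $q$ nor a parent of a vertex in $B$. \qed

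\section{Proofs of Theorems \ref{thm:exact} and \ref{thm:fptas}}

We use the automaton form of Courcelle's theorem \citep{cou90,als91}. Fix $\omega$ and a monadic second-order formula $\varphi(Z_1,Z_2,Z_3)$ on directed graphs, whose set variables range over sets of vertices or edges. Then there are a deterministic bottom-up finite tree automaton and a polynomial-time algorithm with the following property. The algorithm maps a directed graph of treewidth less than $\omega$ to a binary tree $T$, labeled from a fixed alphabet, in which the vertices and edges are represented by distinct nodes. The formula $\varphi(Z_1,Z_2,Z_3)$ holds if and only if the automaton accepts $T$ with the members of $Z_1,Z_2,Z_3$ marked.

Give $H$ an arbitrary reference orientation. For $X\subseteq E$, let $G_X$ be obtained by reversing the edges in $X$. By (F1), the statement $G_X\in\MEC(H)$ is expressible in this logic. So is $f\in R(\I,G_X)$: it says that every $X'$ with $G_{X'}\in\MEC(H)$ that agrees with $X$ on the edges at $\I$ also agrees with $X$ on $f$. We apply the theorem to
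\begin{align*}
\varphi_{\W}(\I,X,Y)&:\quad G_X\in\MEC(H)\ \text{ and }\ Y=R(\I,G_X),\\
\varphi_{\D}(\I,X,Y)&:\quad G_X\in\MEC(H),\ \ |Y|=1\ \text{ and }\ Y\subseteq R(\I,G_X).
\end{align*}
In either case, let $a$ be the number of states of the automaton. It depends only on $\omega$.

Let $T_\tau$ be the subtree at a node $\tau$, and let $J$ be a set of vertices represented in $T_\tau$. For a state $q$, let $\Gamma_\tau(J,q)$ consist of the pairs $(X,Y)$ of sets of edges represented in $T_\tau$ for which the marking $(J,X,Y)$ leads to $q$ at $\tau$. Suppose $\tau$ has children $\tau_1,\tau_2$, and let $J_1,J_2$ be the corresponding parts of $J$. Then $\Gamma_\tau(J,q)$ is in natural bijection with a disjoint union of products
\begin{equation}
\label{eq:product}
\Gamma_{\tau_1}(J_1,q_1)\times\Gamma_{\tau_2}(J_2,q_2).
\end{equation}
There is one product for each choice of $q_1$, $q_2$ and the $X$- and $Y$-marks of $\tau$ that leads to $q$. This list of choices depends on $J$ only through the mark of $\tau$ itself. Nodes with fewer children are treated in the same way.

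Both algorithms keep a table of sets at every node. The candidates at $\tau$ are the sets of size at most $k$ formed from one entry of each child's table and, optionally, the vertex represented by $\tau$.

\paragraph{Worst-case gain.} Use $\varphi_\W$ and define the signature by $\sigma_\tau(J)_q=\min\{|Y|:(X,Y)\in\Gamma_\tau(J,q)\}$, with $\min\emptyset=\infty$. By \eqref{eq:product}, it is computable from the signatures at the children and the mark of $\tau$. Keep one candidate for each size and signature. A table then has at most $(k+1)(|E|+2)^a$ entries. By induction, every $J$ of size at most $k$ has an entry with the same size and signature. At the root of $T$, the minimum of $\sigma(J)_q$ over the accepting states is $\W(J)$. The best entry of size $k$ is therefore optimal.

\paragraph{Average gain.} Use $\varphi_\D$ and the signature $\sigma_\tau(J)_q=|\Gamma_\tau(J,q)|$. Its entries are integers of size at most $4^{|T|}$. By \eqref{eq:product}, it is a bilinear function of the signatures at the children, with nonnegative coefficients. Let $0<\epsilon<1$ and $\delta=\epsilon/|T|$. Call two signatures similar if they have the same zero entries and the same values of $\lfloor\log_{1+\delta}(\cdot)\rfloor$ in all other entries. Keep one candidate, with its exact signature, for each size and similarity class. A table has at most $(k+1)\cdot\mathcal{O}(|T|^2/\epsilon)^a$ entries.

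For every $J$ of size at most $k$, the table at $\tau$ contains a set $J'$ of the same size with
\[
\sigma_\tau(J')\ge(1+\delta)^{-|T_\tau|}\sigma_\tau(J)\quad\text{in every entry.}
\]
This follows by induction: the losses at the children multiply, and trimming at $\tau$ loses one more factor $1+\delta$. At the root of $T$, the sum of $\sigma(J)_q$ over the accepting states is $|\MEC(H)|\,\D(J)$. Since $(1+\delta)^{-|T|}\ge1-\epsilon$, the best entry of size $k$ is a $(1-\epsilon)$-approximation. \qed

\section{Proof of Lemma \ref{lem:decouple}}

By (F4), $G''\in[G]_\I$, and $[G'']_{\I\cup\{w\}}$ consists of the members of $[G]_\I$ that agree with $G'$ on the edges of $H[C]$ at $w$. Let $f\notin R(\I,G)\cup R(\{w\},G')$. If $f$ lies in a component other than $C$, it takes both directions in this class, by (F2) and (F4). If $f$ lies in $C$, choose $\hat G\in[G']_{\{w\}}$ in which $f$ is reversed. Substituting $\hat G[C]$ into $G''$ gives a member of the class in which $f$ is reversed. This proves the inclusion.

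For the second statement, start from $R(\emptyset,G)=\emptyset$ and add the vertices $w\in\I$ one at a time, using $G'=G_w$. This produces one DAG $G$ with $R(\I,G)\subseteq\bigcup_{w\in\I}R(\{w\},G_w)$. \qed

\section{Proof of Lemma \ref{lem:single}}

\paragraph{Step 1.} We show that for a clique $P$ of a chordal graph $J$,
\begin{equation}
\label{eq:roots}
\rho(J,P)=\Big(\bigcup_{x\in P}\rho(J,\{x\})\Big)\setminus E(P).
\end{equation}
If no edge enters $P$, we can make any $x\in P$ a root by reordering $P$ alone. This gives the inclusion $\supseteq$.

For the converse, use induction on $|P|$; the empty case is (F2). Let $P=P'\cup\{x\}$ with $x\notin P'$. Choose $G\in\MEC(J)$ whose topological order begins with $P'$ followed by $x$, and $G'\in\MEC(J)$ in which $x$ is a root. Apply Lemma \ref{lem:decouple} with $\I=P'$ and $w=x$. The resulting $G''$ agrees with $G$ at $P'$ and gives $x$ no new parent, so no edge enters $P$ in $G''$. Hence
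\[
\rho(J,P)\subseteq R(P,G'')\subseteq R(P',G)\cup R(\{x\},G')=E(P')\cup\rho(J,P')\cup\rho(J,\{x\}),
\]
and \eqref{eq:roots} follows.

\paragraph{Step 2.} Let $E_w$ be the set of edges at $w$. We show that
\begin{equation}
\label{eq:outcome}
R(\{w\},G)=E_w\ \cup\ \rho(H[N],P)\ \cup\bigcup_{B:\,S_B\not\subseteq P}\rho(H_B,S_B).
\end{equation}
Consider any member of $[G]_{\{w\}}$. No edge from $N\setminus P$ enters $P$, since it would close a directed triangle with $w$.

Let $X$ be the set of descendants of $w$, including $w$. Every parent of a vertex in $X$ lies in $X\cup P$. This holds for $w$, and it passes along any edge $x\to x'$ with $x\in X$: a parent $y\notin X$ of $x'$ is adjacent to $x$, is not a child of $x$, and hence is a parent of $x$. Thus all neighbors of $X$ outside $X$ lie in $P$.

If $S_B\not\subseteq P$, then $X$ meets $S_B$ and therefore contains the connected set $B$. An edge $b\to s$ with $b\in B$ and $s\in S_B$ would close a directed cycle if $s\in P$, and would form the v-structure $w\to s\leftarrow b$ otherwise. So no edge of $H_B$ enters $S_B$. This proves $\supseteq$ in \eqref{eq:outcome}.

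Conversely, take any member of $\MEC(H[N])$ in which no edge enters $P$. For each $B$, take any member of $\MEC(H_B)$ in which no edge enters $S_B$. Use the first on $E(N)$, use the others on the edges with an endpoint in the respective $B$, and give $w$ the parent set $P$. All parent sets are cliques. Edges between different parts follow the order $P$, $\{w\}$, $N\setminus P$, $V\setminus N[w]$, so the result is acyclic and lies in $[G]_{\{w\}}$. Hence $R(\{w\},G)$ is contained in the union of $E_w$, $\rho(H[N],P)$ and all the sets $\rho(H_B,S_B)$.

Finally, suppose $S_B\subseteq P$, and let $X$ be the set of descendants of $w$ in $G$. Since $X$ is connected and avoids $P$, it avoids $B\cup S_B$. No edge enters $V\setminus X$, so Lemma \ref{lem:tools}(a) shows that no edge of $H_B$ is in $R(\{w\},G)$. This proves \eqref{eq:outcome}.

\paragraph{Step 3.} If $f\not\subseteq N$, then (C2) and (C3) are vacuous, and \eqref{eq:outcome} says that $f\notin R(\{w\},G)$ exactly when (C1) holds. If $f\subseteq N$, then (C1) is vacuous and there are three cases.
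\begin{itemize}
\item If $f\subseteq P$, then $f\notin\rho(H[N],P)$. Condition (C3) holds. So does (C2), by (F2), because $f\cup\{x\}$ is a clique for every $x\in P\setminus f$.
\item If $|f\cap P|=1$, then $f\in\rho(H[N],P)$, and (C3) fails.
\item If $f\cap P=\emptyset$, then (C3) holds, and by \eqref{eq:roots}, $f\notin\rho(H[N],P)$ exactly when (C2) holds. \qed
\end{itemize}

\section{Proof of Proposition \ref{prop:single}}

By (F1) and (F2), the possible parent sets of $w$ are exactly the cliques of $H[N]$. This chordal graph has at most $p$ maximal cliques, and they can be listed in polynomial time. Fix one of them, $K$, and let $P$ range over its subsets. By Lemma \ref{lem:single}, an edge $f$ not incident with $w$ contributes to the gain
\[
\begin{cases}
1-\mathbf{1}[\In(f)\subseteq P]&\text{if }f\not\subseteq N,\\
\mathbf{1}[P\cap(f\cup\Out(f))\ne\emptyset]-\mathbf{1}[f\subseteq P]&\text{if }f\subseteq N.
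\end{cases}
\]
The second line uses the fact, shown in Step 3 above, that (C2) holds whenever $f\subseteq P$. For any fixed set $S$, both $\mathbf{1}[P\cap S\ne\emptyset]$ and $-\mathbf{1}[S\subseteq P]$ are submodular in $P$. The gain is therefore submodular on the subsets of $K$, and it can be minimized in polynomial time \citep{gls81}. The least of these minima over $K$ is $\W(\{w\})$. \qed

\section{Proof of Lemma \ref{lem:conflict}}

(a) This is clear for type 1. Suppose that a conflict of another type avoids $R(\{w\},G)$, and let $P=\Pa(w)$. For type 2, (C1) places $\In(f)\cup\In(f')$ inside the clique $P$, a contradiction. For type 3, (C1) gives $u_0\in P$, and (C3) along the path gives $u_r\in P$. This contradicts (C2) for $f'$.

\medskip
For (b) and (c), call an edge \emph{free} if it is not in $F$, and suppose that every conflict of type 1 or 2 meets $F$. Then no edge at $w$ is free, and
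\[
L_0=\bigcup_{f\text{ free}}\In(f)
\]
is a clique. Let $L_i$ be the set of vertices at distance $i$ from $L_0$ in the graph formed by the free edges of $H[N]$, and let $L=\bigcup_{i\ge0}L_i$. Call $x\in N$ \emph{blocked} if $x\in\Out(f)$ for some free edge $f$.

\medskip\noindent\emph{Claim. If no vertex of $L_0$ is blocked, then every unblocked $x\in L$ satisfies $L\subseteq N[x]$.}

\medskip
Let $x\in N$ be unblocked, and let $uv$ be a free edge of $H[N]$ with $u\in N[x]$. Then $v\in N[x]$. Otherwise $(x,u,v)$ would be an induced path, and (F3) would give $x\in\Out(uv)$. Hence, for unblocked $x$, the inclusion $L_0\subseteq N[x]$ implies $L\subseteq N[x]$. This applies to every $x\in L_0$, because $L_0$ is a clique. By symmetry of adjacency, $L_0\subseteq N[x]$ then holds for every $x\in L$. A second application proves the claim.

\medskip
(b) If every conflict meets $F$, no vertex of $L$ is blocked. By the claim, $L$ is a clique, and by (F2) some $G\in\MEC(H)$ has $\Pa(w)=L$. Every free edge satisfies (C1)--(C3) with $P=L$. Thus $R(\{w\},G)\subseteq F$.

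\medskip
(c) Call $u$ \emph{unsaturated} if $\deg_F(u)<\deg_H(u)/2$. Adding $\Omega$ increases the term of $u$ in $\Psi$ by at most $\deg_\Omega(u)$, and only if $u$ is unsaturated. For types 1 and 2 the total increase is at most $4$.

If $\Omega$ has type 3, then every conflict of type 1 or 2 meets $F$, so the layers above are defined. Since $r$ is smallest, $u_i\in L_i$ for all $i$, and no vertex of $L_0\cup\dots\cup L_{r-1}$ is blocked. Consider an inner vertex $u_i$, with $1\le i\le r-1$. By the claim, it is adjacent to all other vertices of $L$. It is also adjacent to $w$, so $\deg_H(u_i)\ge|L|$.

If $u_iv$ is an edge with $v$ in a component $B$ of $H-N[w]$, then $u_iv\in\rho(H_B,S_B)$, and so $u_i\in\In(u_iv)$. As $u_i\notin L_0$, such an edge is not free. All free edges at $u_i$ therefore end in $L_{i-1}\cup L_i\cup L_{i+1}$. If $u_i$ is unsaturated, more than half of its edges are free, and hence
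\[
|L_{i-1}\cup L_i\cup L_{i+1}|>|L|/2.
\]
Two subsets of $L$ of this size intersect. The indices of unsaturated inner vertices thus differ by at most $2$, so there are at most three such vertices.

The path edges contribute at most $6$ at inner vertices and at most $2$ at the ends of the path. The edges $f$ and $f'$ contribute at most $4$. The total is at most $12$. \qed

\section{Proof of Theorem \ref{thm:worst}}

The sets $\In$ and $\Out$ are computable in polynomial time. Conflicts of types 1 and 2 are found by inspection, and a shortest conflict of type 3 by breadth-first search from $L_0$. Each iteration of \textsc{Pack} enlarges $F$, so the algorithm runs in polynomial time.

Each term of $\Psi(F)$ is at least $\deg_F(u)/2$, which gives $\Psi(F)\ge|F|$. Each term is also a nondecreasing concave function of $\deg_F(u)$, so $\Psi$ is monotone and submodular.

Let $\nu_i$ be the total number of conflicts packed for the targets selected in the first $i$ rounds. These conflicts are pairwise disjoint. By Lemma \ref{lem:conflict}(a), each meets $R(\hat\I,G)$ for every $G$, so $\W(\hat\I)\ge\nu_k$. By Lemma \ref{lem:conflict}(c), $\Psi(F_i)\le12\nu_i$.

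Let $\I^*$ be optimal and fix $0\le i<k$. For $w\in\I^*$, let $(F^w,c^w)=\textsc{Pack}(w,F_i)$. If $w\in\I_i$, then $c^w=0$, since $F_i$ already meets all conflicts of $w$. Otherwise, $c^w\le\nu_{i+1}-\nu_i$ by the greedy choice. The set $F^w$ meets every conflict of $w$, so by Lemma \ref{lem:conflict}(b) it contains $R(\{w\},G_w)$ for some $G_w$. Lemma \ref{lem:decouple} now gives
\begin{align*}
\W(\I^*)\le\Big|\bigcup_{w\in\I^*}F^w\Big|
&\le\Psi\Big(\bigcup_{w\in\I^*}F^w\Big)
\le\Psi(F_i)+\sum_{w\in\I^*}\big(\Psi(F^w)-\Psi(F_i)\big)\\
&\le12\nu_i+12k(\nu_{i+1}-\nu_i).
\end{align*}
With $b=\W(\I^*)/12$, this reads $b-\nu_{i+1}\le(1-1/k)(b-\nu_i)$. Since $\nu_0=0$, we obtain $\nu_k\ge(1-(1-1/k)^k)\,b\ge(1-1/e)\,b$. \qed

\section{Proof of Theorem \ref{thm:avghard}}
\label{app:avghard}

We may assume that all sets $S_j$ have the same size $s$. To arrange this, pad each $S_j$ with new members of $A$ that belong to no other set. In any solution, such a member can be replaced by an original member of $S_j$ without loss.

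Fix $\eta>0$. We construct in polynomial time a graph $H$ with $A\subseteq V$ such that, for some $\lambda>0$:
\begin{itemize}
\item[(R1)] $\D(\I)\ge\lambda\,\cov(\I)$ for every $\I\subseteq A$;
\item[(R2)] from any $\I\subseteq V$ of size $k$, one can compute $\I'\subseteq A$ with $|\I'|\le k$ and $\D(\I)\le\lambda(\cov(\I')+\eta)$.
\end{itemize}
The optimal coverage is at least $1$. An $\alpha$-approximation for $\D$ therefore gives an $(\alpha-\eta)$-approximation for maximum coverage, and taking $\eta=\epsilon/2$ proves the theorem.

\paragraph{Construction.} Let $t\ge\max\{2,\,2m(k+3)/\eta\}$ be an integer, and set $q=n+m+t$, $d=q^4$ and $M=d^3$. Start with a clique on $A\cup\{z\}$, where $z$ is a new vertex. For each $j\le m$, put $x_{j,0}=z$ and add, for $i=1,\dots,t$, a \emph{block}
\[
C_{j,i}=K_{j,i}\cup U_{j,i}\cup\{x_{j,i}\},\qquad |K_{j,i}|=d,\quad |U_{j,i}|=d^2.
\]
Here $K_{j,i}$ is a clique, $U_{j,i}\cup\{x_{j,i}\}$ is an independent set, and these two sets are completely joined. The whole block is completely joined to the clique
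\[
Q_{j,i}=S_j\cup\{x_{j,i-1}\}.
\]
The $n_0=n+1+mt(d^2+d+1)$ vertices introduced so far form the \emph{core}.

Let $\ell=4n_0\lceil\log_2n_0\rceil$. For each $j$, put $y_0=x_{j,t}$ and add new vertices $y_i,b_i,c_i$ for $i=1,\dots,\ell$. The set $\{y_{i-1},y_i,b_i,c_i\}$ carries all edges except $y_{i-1}c_i$, and we call it a \emph{diamond}. These $3\ell$ new vertices form \emph{tail} $j$. Let $V_j$ be the union of tail $j$ and the blocks $C_{j,1},\dots,C_{j,t}$.

The graph is connected. It is chordal, because it can be built by repeatedly adding a vertex whose neighborhood is a clique. Call the $M$ edges between $K_{j,i}$ and $U_{j,i}$ \emph{heavy}, for each block, and call all other edges \emph{light}. The number of light edges is at most
\[
(n+1)^2+mt\big((s+1)(d^2+d+1)+d^2\big)+5\ell m=\mathcal{O}(q^3d^2\log q).
\]
We also take $t$ larger than an absolute constant, so that this number is at most $q^4d^2=M$. With the least admissible $t$, the graph has polynomial size.

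\paragraph{Orientations with the root in a tail.} Let $\mathcal{E}_j$ be the set of members of $\MEC(H)$ whose root is in tail $j$. Every $G\in\mathcal{E}_j$ has the following properties.
\begin{itemize}
\item[(i)] $x_{j,t}\to w$ for every $w\in S_j$.
\item[(ii)] No edge enters $V_j\cup Q_{j,1}$.
\item[(iii)] No edge enters $(V_j\cup S_j)\setminus(K_{j,1}\cup U_{j,1})$.
\item[(iv)] For $j'\ne j$ and every $i$, the edges between $Q_{j',i}$ and $C_{j',i}$ point into the block. The edges between $x_{j',t}$ and tail $j'$ point into the tail.
\end{itemize}
Properties (i)--(iii) follow from Lemma \ref{lem:tools}(b) with $Q=\{x_{j,t}\}$, $Q_{j,1}$ and $Q_{j,2}$, respectively. The last sentence of (iv) follows with $Q=\{x_{j',t}\}$.

For the rest of (iv), take $Q=Q_{j',i}$. This set separates $C_{j',i}$ from the component $B$ containing $V_j$. It suffices to find a vertex of $B$ adjacent to all of $Q$. If $i\ge2$, then $B$ contains $z$ and $K_{j',i-1}$, and any vertex of $K_{j',i-1}$ will do. If $i=1$ and $S_j=S_{j'}$, take a vertex of $K_{j,1}$. If $i=1$ and $S_j\ne S_{j'}$, take a vertex of $S_j\setminus S_{j'}$, which exists because the two sets have equal size.

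\paragraph{Distribution of the root.} By (ii) and (iv), a member of $\mathcal{E}_j$ is specified by the following data:
\begin{itemize}
\item a member of $\MEC(H[V_j\cup Q_{j,1}])$ with its root in the tail;
\item an ordering of $A\setminus S_j$, placed after $Q_{j,1}$;
\item for each $j'\ne j$, an acyclic orientation of the edges with an endpoint in $V_{j'}$, in which no edge enters $Q_{j',1}$ and all parent sets are cliques.
\end{itemize}
Conversely, every combination of such data is acyclic and has cliques as parent sets, so it lies in $\mathcal{E}_j$. The graphs $H[V_j\cup Q_{j,1}]$, with their distinguished parts, are isomorphic for different $j$. Hence all the sets $\mathcal{E}_j$ have the same probability $\pi$ under the uniform distribution on $\MEC(H)$.

A diamond has two admissible orientations with root $y_{i-1}$, since only the edge $y_ib_i$ is then free to vary. It has three with root $y_i$, one for each root of the path $(y_{i-1},b_i,c_i)$. If the root of $G$ is in the core, Lemma \ref{lem:tools}(b) shows that every diamond has root $y_{i-1}$. There are at most $n_0!\,2^{m\ell}$ such members.

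On the other hand, give the diamonds of tail $1$ the roots $y_i$, give the core the root $x_{1,t}$, and give all other diamonds the roots $y_{i-1}$. This yields at least $3^\ell2^{(m-1)\ell}$ members of $\MEC(H)$. The probability that the root is in the core is thus at most
\[
n_0!\,(2/3)^\ell\le n_0^{n_0}\,2^{-\ell/2}\le n_0^{-n_0}\le n_0^{-2}.
\]
In particular, $\pi\ge1/(2m)$. Set $\lambda=\pi tM$.

\paragraph{Proof of (R1).} Let $G\in\mathcal{E}_j$ and $w\in\I\cap S_j$. For $u\in U_{j,i}$ and $v\in K_{j,i}$, the path $(u,v,x_{j,i},\dots,x_{j,t})$ is induced. Suppose that $u\to v$ in some member of $[G]_\I$. By (F3), the whole path is directed toward $x_{j,t}$, and by (i), $x_{j,t}\to w$. Acyclicity forces $u\to w$. But $u$ and $x_{j,t}$ are not adjacent, so $w$ is the center of a v-structure, a contradiction.

Hence all $tM$ heavy edges in $V_j$ belong to $R(\I,G)$. Summing over the indices $j$ covered by $\I$ gives (R1).

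\paragraph{Proof of (R2).} Obtain $\I'$ from $\I$ by discarding $z$ and replacing each vertex in $V_j$ by a member of $S_j$. Let $G\in\mathcal{E}_j$.

If $\I$ avoids $V_j\cup S_j$, then by (iii) and Lemma \ref{lem:tools}(a), the only heavy edges of $V_j$ that can lie in $R(\I,G)$ are those of its first block. If $\I$ meets $V_j\cup S_j$, then $\I'$ meets $S_j$, and we bound the contribution of $V_j$ by all its $tM$ heavy edges.

For $j'\ne j$, property (iv) shows that the outside parents of $C_{j',i}$ are exactly the vertices of $Q_{j',i}$, each of which is a parent of the whole block. By Lemma \ref{lem:tools}(a), such a block contributes heavy edges only if it contains a target. At most $k$ blocks do. Including the light edges, we obtain
\[
D(\I,G)\le tM\cdot\mathbf{1}[\I'\cap S_j\ne\emptyset]+(k+2)M.
\]
If the root is in the core, the gain is at most $M+n_0^2$, and this event has probability at most $n_0^{-2}$. Therefore
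\[
\D(\I)\le\lambda\,\cov(\I')+(k+3)M\le\lambda(\cov(\I')+\eta),
\]
where the last step uses $\pi t\ge(k+3)/\eta$. \qed

\section{Proof of Theorem \ref{thm:worsthard}}

As in Appendix \ref{app:avghard}, assume $|S_j|=s$ for all $j$ and fix $\eta>0$. It suffices to establish (R1) and (R2) with $\W$ in place of $\D$.

Let $t=\lceil(k+1)/\eta\rceil$. Form a clique $K=A\cup Y$, where $Y$ consists of $smt$ new vertices. Set $h=|K|^2$, $M=ht$ and $\lambda=sM$. Attach $h$ leaves to each vertex of $Y$. For each $j$, add $M$ vertices with neighborhood $S_j$, called the copies of $j$. The vertices outside $K$ form an independent set.

\paragraph{Proof of (R1).} Let $\I\subseteq A$ and $G\in\MEC(H)$. If some $w\in\I$ is a parent of all vertices in $Y$, then (F3) forces the direction of every edge to a leaf of $Y$. The gain is then at least $smth=\lambda m\ge\lambda\,\cov(\I)$.

Otherwise, let $x$ be a copy of a covered index $j$. Choose $w\in\I\cap S_j$ and a parent $y\in Y$ of $w$. In every member of $[G]_\I$ we have $w\to x$, because $y$ and $x$ are not adjacent. Let $u\in S_j\setminus\{w\}$. If $u\to w$, then $u\to x$ by acyclicity. If $w\to u$, then $y\to u$ by acyclicity, and $u\to x$ by (F3). Thus all $s$ edges at $x$ are in $R(\I,G)$, and the gain is again at least $\lambda\,\cov(\I)$.

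\paragraph{Proof of (R2).} Given $\I$ of size $k$, let $\I'=\I\cap A$. Orient $H$ by listing $K\setminus\I$, then $K\cap\I$, and then the remaining vertices. This gives a member $G$ of $\MEC(H)$. Let $C$ consist of $K\setminus\I$ and the vertices outside $K\cup\I$ that have no neighbor in $\I$. No edge enters $C$, so by Lemma \ref{lem:tools}(a), $R(\I,G)$ avoids $E(C)$.

An edge outside $E(C)$ lies inside $K$, or is incident with a target outside $K$, or joins a target in $Y$ to a leaf, or is incident with a copy of an index covered by $\I'$. There are at most $h$ edges of the first kind, and each target accounts for at most $h$ edges of the second and third kinds. Hence
\[
\W(\I)\le(k+1)h+sM\,\cov(\I')\le\lambda(\cov(\I')+\eta).
\]
This completes the proof. \qed

\end{appendices}

\end{document}
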